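# A converse of Fenchel's duality theorem for nondegenerate couplings on compact spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies robust problems whose decision $x$ and scenario $u$ range over compact Hausdorff spaces and interact through a continuous coupling $c$. No linear or differentiable structure is assumed. Under two topological nondegeneracy conditions, we determine all the couplings for which Fenchel's duality theorem is true, that is, for which robust duality holds whenever the penalties equal their generalized biconjugates. Apart from the strictly supermodular couplings of two arcs, they are given on dense subsets by a sign-changing root $t=c(x,u)$ of an equation $\langle\eta(u),T_t\xi(x)\rangle=0$. Here $(T_t)$ is a one-parameter linear group on a dual pair, possibly of infinite dimension, and $\xi,\eta$ satisfy a convexity condition. Under the same hypotheses, the theorem holds for the sum of two copies of $c$ exactly when $c$ is, up to separable terms, biaffine on compact convex sets.

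**Key words** Stable robust duality - Fenchel duality - Generalized conjugacy - Minimax theorem - Hidden convexity

## 1 Introduction

The equality between the worst-case value of an uncertain problem and the best dual value of its instances was proved in [4] under convexity and concavity assumptions. Dinh, Goberna, López and Volle [12] work in locally convex spaces under a biconjugacy condition. They show that the equality survives all linear perturbations exactly when a certain dual function is convex and closed, and they obtain as a special case criteria for Fenchel duality which complete those of [6]. Biconjugates also make sense for an arbitrary coupling function [19, 21], and zero duality gap criteria for given functions or Lagrangians are known in that setting [5, 8, 15]. We ask which couplings possess a duality theorem, and whether vector spaces and convex sets are needed for it at all. The characterization of the Legendre transform in [2] does not address this question, since it takes the convex functions on $\mathbb R^n$ as given.

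Let the *decision space* $X$ and the *uncertainty set* $U$ be compact Hausdorff spaces, and let $c:X\times U\to\mathbb R$ be continuous. Two continuous *penalties* $g:X\to\mathbb R$ and $\psi:U\to\mathbb R$ define, as in [12] with trivial parameter spaces, a *robust problem*

$$(\mathrm{RP})_{g,\psi}:\qquad \min_{x\in X}\max_{u\in U}\{c(x,u)-g(x)-\psi(u)\}$$

and its *optimistic dual*

$$(\mathrm{ODP})_{g,\psi}:\qquad \max_{u\in U}\min_{x\in X}\{c(x,u)-g(x)-\psi(u)\}.$$

The upper and lower conjugates of $f\in C(X)$ are

$$f^c(u):=\max_{x\in X}\{c(x,u)-f(x)\},\qquad f_c(u):=\min_{x\in X}\{c(x,u)-f(x)\},$$

and functions on $U$ are conjugated in the same way. We call $f$ *$c$-convex* if $f=f^{cc}$, and *$c$-concave* if $f=f_{cc}$. Thus $\psi$ is $c$-convex when every scenario is a worst case for some decision, and $g$ is $c$-concave when every decision is optimal in some scenario. Putting $p=\psi^c$, one sees that the following two properties of $c$ are the same:

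- *Robust duality is stable under closed penalties*: $(\mathrm{RP})_{g,\psi}$ and $(\mathrm{ODP})_{g,\psi}$ have the same value for all $c$-concave $g$ and all $c$-convex $\psi$.
- *Fenchel's theorem holds*: for all $c$-convex $p$ and all $c$-concave $g$ on $X$,

$$\min_X\,(p-g)=\max_U\,(g_c-p^c). \tag{1.1}$$

We then say that $c$ has the *Fenchel property*.

We determine all such couplings under the conditions (H1) and (H2) of Section 2. The first excludes non-global local extrema of the differences of $c$, and the second generalizes the density of the quasi-relative interior. With a one-dimensional exception, the Fenchel property creates a dual pair of vector spaces, convex cones parametrized by dense subsets of $X$ and $U$, and a linear group $(T_t)$ such that, on these subsets,

$$\langle\eta(u),T_{c(x,u)}\,\xi(x)\rangle=0. \tag{1.2}$$

The converse holds too (Theorem 4.1). The bilinear coupling corresponds to a group of shears. Other groups give other duality theorems, for instance one in which $c$ is the yield of a bond with uncertain coupons.

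The closest earlier results concern smooth costs in optimal transport. For those costs, the connectedness condition of Theorem 3.1 corresponds to Loeper's maximum principle for both $c$ and $-c$, and so to the vanishing of the Ma–Trudinger–Wang tensor on null vectors [17, 18]. Nguyen [20] found costs of the form $\varphi(\langle x,u\rangle)$ with this property by solving a differential equation. The presence of a one-parameter group in (1.2) was suggested by the local description of Bochner-flat metrics [7, 9]. These methods need derivatives and finite dimension. Our approach is closer to the linearization of ordered geometries [10, 13], although here only some pairs of points span a segment. The linear structure will come from the additive representation theorem of Debreu and Gorman.

Section 2 fixes the notation and recalls three known results. Section 3 converts the Fenchel property into a connectedness condition, and Section 4 derives the classification. Section 5 gives examples and singles out the classical coupling.

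## 2 Preliminaries

We suppose that $X$ and $U$ have at least two points each. The *differences* of $c$ are the functions $c(\cdot,u)-c(\cdot,u')$ on $X$, with $u\neq u'$, and $c(x,\cdot)-c(x',\cdot)$ on $U$, with $x\ne x'$. An element of $X$ or $U$ is *inner* if no difference attains its maximum or its minimum there. The inner elements form the sets $X^\circ$ and $U^\circ$, which need not be open. Our standing assumptions are:

**(H1)** Every local maximizer (minimizer) of a difference is a global maximizer (minimizer).

**(H2)** $X^\circ$ is dense in $X$, and $U^\circ$ is dense in $U$.

Together they imply that

$$\text{no difference is constant on a nonempty open set.}\tag{2.1}$$

Both hold if $X,U$ are compact convex subsets of locally convex spaces and $c$ is biaffine with no constant difference. Indeed, $X$ and $U$ are then metrizable, and barycenters of measures with full support are inner.

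A function $h=c(\cdot,u)-r$ is a *plane* with *slope* $u$. A pair $P=(x,t)\in X\times\mathbb R$ is a *point*, and we identify it with the function $c(x,\cdot)-t$. Planes and points form closed sets $\mathcal H\subset C(X)$ and $\mathcal P\subset C(U)$, homeomorphic to $U\times\mathbb R$ and $X\times\mathbb R$, whose bounded closed subsets are compact. In particular, $X$ and $U$ are metrizable. A *ball* is an open ball of $\mathcal H$ or $\mathcal P$ for the supremum norm. We put

$$s(P,h):=c(x,u)-t-r=h(x)-t,$$

and write $P<h$, $P\in h$ or $P>h$ when this number is positive, zero or negative. A point or plane is inner if its $x$ or $u$ is, and $A^\circ$ denotes the set of inner elements of $A$.

One has $g\le c(\cdot,u)-r\le p$ if and only if $p^c(u)\le r\le g_c(u)$. Hence the Fenchel property is equivalent to the *sandwich property*: if $g$ is $c$-concave, $p$ is $c$-convex and $g\le p$, then some plane lies between $g$ and $p$. This is unaffected by changing $c$ into $-c$. By (1.1), it is also unaffected by exchanging $X$ and $U$. So every statement below has a *dual* one, with points and planes exchanged, which we use freely.

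The *interval* between two planes is the compact set

$$I(h_0,h_1):=\{h\in\mathcal H:\min(h_0,h_1)\le h\le\max(h_0,h_1)\}.$$

A set is *$I$-convex* if it contains the interval between any two of its elements. Intervals, balls, and sets defined by prescribing signs of $s$ are $I$-convex. Given a dense sequence $(x_j)$ in $X$, the continuous metric $\rho(h,k):=\sum_j2^{-j}|h(x_j)-k(x_j)|$ satisfies

$$\rho(h_0,h_1)=\rho(h_0,h)+\rho(h,h_1),\quad\forall h\in I(h_0,h_1).\tag{2.2}$$

Two planes *cross* if their difference takes both signs. A point is inner if and only if any two distinct planes through it cross.

We write $v\sim v'$ when two vectors are positive multiples of each other. Three known results will be needed.

**Theorem 2.1 (Additive representation)** *[11, 14] Let $\sigma(z_1,z_2,z_3)$ be continuous and strictly increasing in each variable on a product of open intervals. Assume that the order it induces on the pairs $(z_1,z_2)$ does not depend on $z_3$, and that the order it induces on the pairs $(z_1,z_3)$ does not depend on $z_2$. Then $\sigma$ is a strictly increasing function of $f_1(z_1)+f_2(z_2)+f_3(z_3)$, with each $f_i$ continuous and strictly increasing. Moreover, the order induced on a rectangle by such a sum $f_1(z_1)+f_2(z_2)$ determines $f_1$ up to an increasing affine transformation.*

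**Theorem 2.2 (Segment-preserving maps)** *Let $C,C'$ be convex subsets of real vector spaces, each contained in an affine hyperplane missing the origin, with $\dim C\ge2$. Let $\varphi:C\to C'$ be a bijection with $\varphi([v,v'])=[\varphi(v),\varphi(v')]$ for all $v,v'\in C$. Then there is a linear isomorphism $L:\operatorname{span}C\to\operatorname{span}C'$, unique up to a positive factor, such that $Lv\sim\varphi(v)$ on $C$.*

For finite dimension see [1]. The general case follows, by uniqueness, on applying that result to the polytopes in $C$ which contain a fixed triangle.

**Theorem 2.3 (Cocycles on the line)** *[3] If $\omega:\mathbb R^2\to\mathbb R$ is continuous and $\omega(t,t')+\omega(t+t',t'')=\omega(t',t'')+\omega(t,t'+t'')$ identically, then $\omega(t,t')=\beta(t)+\beta(t')-\beta(t+t')$ for some continuous $\beta$.*

## 3 Using connectedness in robust duality

**Lemma 3.1** *Assume the Fenchel property. If $p$ is $c$-convex and $x\in X$, then every local maximizer of $c(x,\cdot)-p^c$ is global.*

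**Proof.** Let $u_0$ be a local maximizer, $h:=c(\cdot,u_0)-p^c(u_0)$ and $t:=h(x)$. The global maximum is $p(x)$, so suppose that $t<p(x)$. Take a plane $k<p$ with $k(x)>t$. As $h$ touches $p$, the open set $[k<h]$ is nonempty. For $\delta>0$ consider the $c$-concave function

$$g_\delta:=\inf\{h'\in\mathcal H:\ h'\ge h-\delta,\ h'(x)\ge t\}.$$

It satisfies $h-\delta\le g_\delta\le h$ and $g_\delta(x)=t$.

A plane $h'$ between $g_\delta$ and $\max(h,k)$ is within $\delta$ of $h$ on $[k<h]$. By compactness and (2.1), these planes tend to $h$ as $\delta\to0$. Fix $\delta$ so small that their slopes lie in a neighborhood on which $u_0$ is a maximizer. Since $h'\le p$, they all satisfy $h'(x)\le t$. So no plane lies between $g_\delta+\varepsilon$ and $\max(h,k)$ for $\varepsilon>0$, and the sandwich property gives $y\in X$ with

$$k(y)\le h(y)=g_\delta(y).$$

For $u$ near $u_0$, the plane $c(\cdot,u)-c(x,u)+t$ takes part in the definition of $g_\delta$. Evaluating at $y$ gives $c(y,u)-c(x,u)\ge h(y)-t$, with equality at $u_0$. By (H1), this inequality holds for all $u$. For the slope of $k$ it reads $k(y)-k(x)\ge h(y)-t$. Hence $k(y)>h(y)$, a contradiction. ∎

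**Lemma 3.2** *Assume the Fenchel property. If $p$ is $c$-convex and $g$ is $c$-concave, then every local maximizer of $g_c-p^c$ is global.*

**Proof.** After adding a constant to $g$, suppose that $g_c-p^c\le0$ on an open set $N_0$, with equality at $u_0\in N_0$. Put $h:=c(\cdot,u_0)-p^c(u_0)$. For a closed neighborhood $N$ of $u_0$, let

$$p_N:=\max_{u\in N}\{c(\cdot,u)-p^c(u)\},\qquad g_N:=\min_{u\in N}\{c(\cdot,u)-g_c(u)\}.$$

Then $g\le g_N\le h\le p_N\le p$, so $(g_N)_c-p_N^c\le0$ on $N_0$. As $N$ shrinks, this function tends uniformly to $h_c-h^c$, which is negative except at $u_0$. For small $N$ it is therefore nonpositive on $U$, and (1.1) gives $x$ with $p_N(x)=g_N(x)=:t$. This means that

$$g_c\le c(x,\cdot)-t\le p^c\quad\text{on }N,$$

with equalities at $u_0$. Lemma 3.1, applied to $c$ and to $-c$, extends both inequalities to $U$. ∎

The next lemma is the usual connectedness argument of minimax theory (see [16, 22]).

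**Lemma 3.3** *Assume that all intervals of planes and of points are connected. Let $D\subset\mathcal H$ be nonempty, compact and $I$-convex, and let $A\subset\mathcal P$ be $I$-convex. If $D(P):=\{h\in D:s(P,h)\ge0\}$ is nonempty for each $P\in A$, then $\bigcap_{P\in A}D(P)\ne\emptyset$.*

**Proof.** Each $D(P)$ is $I$-convex, hence connected. Suppose that $D(P_0)\cap D(P_1)=\emptyset$. For $R\in I(P_0,P_1)$, the set $D(R)$ lies in $D(P_0)\cup D(P_1)$, so it meets exactly one of them. This splits $I(P_0,P_1)$ into two nonempty closed sets, which is impossible. Thus the hypothesis remains true with $D(P_0)$ in place of $D$. Induction and compactness finish the proof. ∎

**Theorem 3.1 (Fenchel duality via connectedness)** *Under (H1) and (H2), the following assertions are equivalent:*

(i) *$c$ has the Fenchel property,*

(ii) *all intervals of planes and of points are connected.*

**Proof.** [(i) ⟹ (ii)] Suppose that an interval of planes splits into two nonempty compact sets, and choose one plane $a,b$ in each so as to minimize $\rho(a,b)$. By (2.2), $I(a,b)=\{a,b\}$. The slopes $u_a,u_b$ are then distinct. For $g:=\min(a,b)$ and $p:=\max(a,b)$, the function $g_c-p^c$ vanishes at $u_a,u_b$ and is negative elsewhere.

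We may assume that $b>a$ somewhere. For $\delta>0$, the only plane between $g$ and $p_\delta:=\max(a,b-\delta)$ is $a$, so $u_a$ is the only global maximizer of $g_c-p_\delta^c$. But this function tends uniformly to $g_c-p^c$, and so it has a local maximizer near $u_b$ for small $\delta$. This contradicts Lemma 3.2. The case of points is dual.

[(ii) ⟹ (i)] Given $g\le p$, apply Lemma 3.3 to $A:=\{(x,t):t\le g(x)\}$ and $D:=\{h:-K\le h\le p\}$, where $K$ is so large that $D$ contains all the planes touching $p$ from below. We get a plane between $g$ and $p$. ∎

The second implication does not use (H1) or (H2). **From here through Proposition 4.3 we assume the Fenchel property.** Then $X$ and $U$ are connected. So are the sets $[a<b]$ and $[a=b]$ for any planes $a,b$, being projections of $I$-convex sets of points.

**Lemma 3.4** *If $h_0$ and $h_1$ cross, then $I(h_0,h_1)$ is an arc with ends $h_0,h_1$, along which every function $s(P,\cdot)$ is constant or strictly monotone.*

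**Proof.** Let $a\neq b$ belong to the interval. The connected sets $[a<b]$ and $[a>b]$ miss $[h_0=h_1]$, and their union is dense by (2.1). So both are nonempty and, after exchanging $a$ and $b$ if necessary,

$$[a<b]\subset[h_0<h_1],\qquad[a>b]\subset[h_0>h_1].$$

A zero of $b-a$ outside $[h_0=h_1]$ would be a non-global local extremum. Hence $b-a$ and $h_1-h_0$ have the same sign everywhere. Evaluation at any $y\in[h_0<h_1]$ is therefore a homeomorphism of the interval onto $[h_0(y),h_1(y)]$, and the monotonicity follows. ∎

Such an interval is called a *segment*. It is written $[h_0,h_1]$, or $]h_0,h_1[$ without its ends, and its subarcs are segments. We constantly use the consequence that a point lying on two planes of a segment lies on all of them.

**Lemma 3.5** *If $P$ is inner and crosses $Q$, then every $R\in\,]P,Q[$ is inner.*

**Proof.** Suppose that distinct planes $h\le h'$ pass through $R$. The signs of a plane through $R$ at $(P,Q)$ are $(0,0)$, $(+,-)$ or $(-,+)$. As $h\le h'$, both planes have the same pair of signs, and it is not $(0,0)$ because $P$ is inner. Since $P$ and $Q$ cross, some plane $k$ through $R$ has the opposite pair. It crosses $h$ and $h'$. Let $a\in\,]h,k[$ and $a'\in\,]h',k[$ pass through $P$. They contain $R$, hence also $Q$.

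We claim that $a\le a'$. Otherwise some $S\in a$ has $s(S,a')<0$. If $S\notin h$, then $h$ and $k$ have opposite signs at $S$, and the reverse signs at one of $P,Q$. That point crosses $S$, and the open segment joining them meets $h$. We may thus assume that $S\in h$, and so $S\in k$. But then $s(S,h')\ge0=s(S,k)$, which contradicts $s(S,a')<0$.

As $P$ is inner, the claim gives $a=a'$. Hence $[h=k]=[h'=k]$. The dense connected set $[h<h']$ therefore misses $[h=k]$, which is impossible because $h$ and $k$ cross. ∎

In particular, two crossing inner planes have a common inner point: take inner points of the first on both sides of the second, and join them.

**Lemma 3.6** *Let $a_0,a_1,b_0,b_1$ pass through an inner point $O$. If $I(a_0,a_1)$ and $I(b_0,b_1)$ are disjoint, then some point $R$ satisfies $b_i<R<a_j$ for all $i,j$.*

**Proof.** Otherwise $\min(a_0,a_1)\le\max(b_0,b_1)$, and some plane $h$ lies between these functions. It contains $O$. Lemma 3.3, applied to $I(b_0,b_1)$ and the points of $h$, gives $k\in I(b_0,b_1)$ with $k\ge h$. As $O$ is inner, $k=h$. Changing $c$ into $-c$ gives $h\in I(a_0,a_1)$ as well. ∎

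The *pattern* of three planes at a point $P$ is the vector of signs of $s(P,h_i)$. The triple is *free* if all eight patterns without zeros occur. This is an open condition.

**Lemma 3.7** (a) *Three planes through an inner point are free if and only if none lies in the interval between the other two. This is so if $h_1\ne h_2$ and some point lies on $h_1$ and $h_2$ but not on $h_3$.*

(b) *If the eight patterns occur in a ball $A$, then all 27 patterns occur in $A$. If $h_1$ is inner, those with first entry $0$ occur at points of $A^\circ$.*

(c) *If a free triple passes through $P$, the eight patterns occur in every ball around $P$.*

(d) *Let $(k,m,n)$ be a free triple through an inner point, $m'\in\,]k,m[$ and $n'\in\,]k,n[$. Then $]m,n'[$ meets $]n,m'[$.*

**Proof.** (a) If no plane lies in the interval between the other two, Lemma 3.6 gives the six mixed patterns, and the constant ones always occur. The converse is clear, and the last assertion follows from Lemma 3.4.

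(b) If two patterns differ in one entry only, with signs $+$ and $-$, the interval joining the two points contains a point where that entry is $0$ and the others are unchanged. This gives all 27 patterns. Those of the form $(0,\pm,\pm)$ occur at inner points, by density. If $h_1$ is inner, its points cross one another, so the further eliminations produce inner points by Lemma 3.5.

(c) A point $Q$ with a mixed pattern crosses $P$, and all points of $]P,Q[$ have the same pattern. For the constant patterns, move $P$ vertically.

(d) If the closed segments were disjoint, Lemma 3.6 would give $R$ above $m,n'$ and below $n,m'$. Then $R$ would be both below and above $k$. So the segments share a plane $e$. A point lying on $k,m$ and not on $n$ cannot lie on $e$, since that would force $e=m$ and $e=m'$. Hence $e\ne m,m'$, and likewise $e\ne n,n'$. ∎

If $X$ and $U$ are oriented arcs, $c$ is *strictly supermodular* when

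$$c(x,u)+c(x',u')-c(x,u')-c(x',u)>0\quad\text{for all }x<x',\ u<u'.\tag{3.1}$$

**Lemma 3.8** *One of the following holds:*

(a) *$X$ and $U$ are arcs, and $c$ is strictly supermodular for suitable orientations;*

(b) *whenever an inner point $P$ lies on an inner plane $h$, there are inner planes $h',h''$ through $P$, arbitrarily close to $h$, such that $(h,h',h'')$ is free.*

**Proof.** If some difference on $U$ is injective, then $U$ is an arc. The level sets of all differences on $U$, being connected with empty interior, are then singletons. So the expression in (3.1) never vanishes for $x\ne x'$ and $u\neq u'$. It follows that $X$ is an arc too, and (a) holds by connectedness.

Otherwise, let $P=(x,t)$ and $y\ne x$. On the planes through $P$, the map $k\mapsto k(y)$ is neither injective nor constant. So two of them, $a\ne b$, contain a point $Q$ which a third one, $m$, misses. By Lemma 3.7(a), one of the triples $(a,b,h)$, $(h,a,m)$, $(h,b,m)$ is free. Slide the two planes other than $h$ towards $h$ along segments. They become inner by Lemma 3.5, and the triple stays free by Lemma 3.7(a),(b). ∎

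## 4 Recovering the linear structure

Through Proposition 4.3 we assume that alternative (b) of Lemma 3.8 holds.

Fix an inner plane $b$. If $k$ crosses $b$ and $b<P\le k$, let $\tau_k(P)$ be the unique plane of $[b,k]$ through $P$. By compactness and uniqueness, it depends continuously on $k$ and $P$. We order $[b,k]$ from $b$ to $k$, so that $\tau_k(P')>\tau_k(P)$ if and only if $P'$ lies above $\tau_k(P)$. Suitably reparametrized, the functions $\tau_k$ will be affine coordinates, with $b$ as the plane at infinity.

**Lemma 4.1** *Let $(b,k_0,k_1)$ be free and $k\in\,]k_0,k_1[$. If $b<P\le k_0,k_1$, then*

$$\tau_k(P)\in\,]\tau_{k_0}(P),\tau_{k_1}(P)[.$$

*Consequently, on the set of such points, $\tau_k$ is a function of $(\tau_{k_0},\tau_{k_1})$, strictly increasing in each variable.*

**Proof.** By Lemma 3.7(b), all the planes involved pass through one inner point. Put $a_i:=\tau_{k_i}(P)$. If $I(a_0,a_1)$ missed $[b,k]$, Lemma 3.6 would give a point above $b,k$ and below $a_0,a_1$. This point would lie below $k_0$ and $k_1$, hence below $k$, which is absurd. So the two intervals share a plane. It contains $P$, and is therefore $\tau_k(P)$.

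A point lying on $b,k_0$ and not on $k_1$ lies on $a_0$ and not on $\tau_k(P)$. Thus $\tau_k(P)\neq a_0$, and likewise $\tau_k(P)\ne a_1$. The last assertion follows from Lemma 3.4. ∎

Let $k$ and $P$ be inner, with $b<P<k$. A *web* at $(k,P)$ is a pair $(m,m')$ such that $P<m$, the triple $(b,k,m)$ is free, and $m'\in\,]k,m[$. A *scale* of the web is a continuous strictly increasing real function $f$, defined near $\tau_k(P)$, such that $\tau_{m'}$ is near $P$ a strictly increasing function of $f(\tau_k)+\tilde f(\tau_m)$, for some continuous strictly increasing $\tilde f$.

**Lemma 4.2** *Every web at $(k,P)$ has a scale. Up to increasing affine transformations, its germ is unique and does not depend on the web.*

**Proof.** Let $(m_i,m_i')$, $i=1,2$, be two webs, possibly equal. Take $P^+$ vertically above $P$ and close to it. Replace each plane $n$ among $k,m_i,m_i'$ by $\tau_n(P^+)$. This does not change the functions $\tau_n$ near $P$, and we still have webs by Lemmas 3.5, 3.7 and 4.1. So we may assume that all these planes contain the inner point $P^+$.

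We construct a third web. By Lemma 3.7(b), there are inner points $O_i$ on $b,k,m_i$, and an inner point $O_3\neq O_1,O_2$ on $b$ and $k$. The triple $(O_3,O_i,P^+)$ of points of $k$ is free, because $b$ contains exactly the first two. So some plane $e_i$ through $O_3$ and $P^+$ misses $O_i$. By Lemma 3.4, some $m_3\in I(e_1,e_2)$ misses both $O_1$ and $O_2$. We may slide $m_3$ as close to $k$ as we wish. Take $m_3'\in\,]k,m_3[$.

Fix $i\in\{1,2\}$. Lemma 3.7(a), with the point $O_i$, shows that

$$(b,k,m_3),\qquad(k,m_i,m_3),\qquad(\tau_k(P),\tau_{m_i}(P),\tau_{m_3}(P))$$

are free. Since $(b,k,m_i)$ and $(b,k,m_i')$ are free, so are $(b,m_3',m_i)$ and $(b,m_3,m_i')$ when $m_3$ is close to $k$. By Lemma 3.7(d), there is a plane $e\in\,]m_i,m_3'[\,\cap\,]m_3,m_i'[$.

By Lemma 3.7(b),(c), the map $(z_1,z_2,z_3):=(\tau_k,\tau_{m_i},\tau_{m_3})$ sends every compact neighborhood of $P$ onto a set containing an open box around the image of $P$. Four applications of Lemma 4.1 give, on this box,

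$$\tau_e=F(G(z_1,z_2),z_3)=H(K(z_1,z_3),z_2),$$

where $G=\tau_{m_i'}$, $K=\tau_{m_3'}$, and the four functions are strictly increasing in each variable. Moreover $\tau_e$ is continuous in $z$, because a continuous map of a compact set is a quotient map onto its image.

Theorem 2.1 now yields a function $f_1$ which is a scale of both $(m_i,m_i')$ and $(m_3,m_3')$. The uniqueness assertion of that theorem completes the proof. ∎

Let $Z$ be the set of pairs $(P,h)$, both inner, with $P\in h$. A *chart* consists of balls $A\subset\mathcal P$ and $B\subset\mathcal H$, a real vector space $V$, an injective map $\xi$ of $A^\circ$ into an affine hyperplane of $V$ missing the origin, and linear forms $\eta(l)$, $l\in B^\circ$, such that:

**(C1)** $\langle\eta(l),\xi(\cdot)\rangle$ is continuous on $A^\circ$ and has the sign of $s(\cdot,l)$;

**(C2)** $\xi([P,P'])=[\xi(P),\xi(P')]$ whenever $P,P'\in A^\circ$ lie on a plane of $B^\circ$.

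The chart is said to *cover* the pairs in $Z\cap(A\times B)$.

**Proposition 4.1** *Every $(P_0,h_0)\in Z$ is covered by a chart.*

**Proof.** *Step 1: coordinates.* Perturbing the planes given by Lemma 3.8(b), we find inner planes $b,k_*$ such that $b<P_0<k_*$ and $(b,k_*,h_0)$ is free. Choose balls $B_*\ni k_*$ and $B\ni h_0$ so small that $(b,k,l)$ is free for all $k\in B_*$, $l\in B$. Shrinking $B_*$ if necessary, choose a ball $A\ni P_0$ lying above $b$, below every plane of $B_*$, and below some plane of $B$.

Fix $k\in B_*^\circ$. Webs exist at $(k,P)$ for all $P\in A^\circ$, and a scale at $P$ is also a scale at nearby inner points. Each plane $a$ of the open arc $\tau_k(A)$ is inner, so $a\cap A^\circ$ is nonempty and connected by Lemma 3.5. Hence the germ given by Lemma 4.2 depends only on $a$, up to affine transformations. On an arc, these germs patch into one continuous strictly increasing function $f_k$. Put

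$$\theta_k:=f_k\circ\tau_k,\qquad \xi(P):=\big(1,(\theta_k(P))_{k\in B_*^\circ}\big).$$

*Step 2: proof of (C2).* Let $P\ne P'$ in $A^\circ$ lie on $l\in B^\circ$. By Lemma 3.7(b), there are distinct inner points $O,O'$ on $b$ and $l$. The triple $(O,O',P)$ is free, so some plane contains $O,P$ and misses $O'$. If neither $(O,P,P')$ nor $(O',P,P')$ were free, each would lie on a segment, and that plane would contain $P'$ and then $O'$. We may thus assume that $(O,P,P')$ is free.

Choose planes $l^+,l^-$ through $O$ with

$$P<l^+,\quad P'\in l^+,\qquad P\in l^-,\quad P'<l^-.$$

Sliding them towards $l$, we get $l^\pm\in B^\circ$. The signs at $P$ and $P'$ show, by Lemma 3.7(a), that $(b,l^+,l^-)$ is free. Along $[P,P']$, each $\tau_k$ is constant or strictly monotone, $\tau_{l^+}$ increases and $\tau_{l^-}$ decreases.

Let $R\in\,]P,P'[$. Consider $k_0,k_1\in B_*^\circ\cup\{l^+,l^-\}$ such that $(b,k_0,k_1)$ is free, $\tau_{k_0}$ increases and $\tau_{k_1}$ decreases. Then $P'$ lies above $\tau_{k_0}(R)$ and below $\tau_{k_1}(R)$. By continuity, $P'\in\tau_k(R)$ for some $k\in\,]k_0,k_1[$, and this $\tau_k$ is constant on $[P,P']$. Apply Lemma 4.2 to the webs $(k_1,k)$ at $(k_0,R)$ and $(k_0,k)$ at $(k_1,R)$. It shows that, on the segment and near $R$, the scaled functions $\tau_{k_0}$ and $\tau_{k_1}$ are affine functions of each other.

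This links every increasing coordinate with $l^-$, every decreasing coordinate with $l^+$, and $l^+$ with $l^-$. So any two nonconstant coordinates are affinely related near each $R$, hence on the whole segment. This is (C2).

*Step 3: proof of (C1).* Given $l\in B^\circ$ meeting $A$, choose $k'\in\,]k_*,l[\,\cap B_*$. Let $Q\in l\cap A^\circ$. Lemma 4.1 gives $\tau_{k'}(Q)\in\,]\tau_{k_*}(Q),l[$. So, for $P\in A^\circ$,

$$\theta_{k_*}(P)=\theta_{k_*}(Q)\ \Longrightarrow\ \operatorname{sign}s(P,l)=\operatorname{sign}\big(\theta_{k'}(Q)-\theta_{k'}(P)\big).\tag{4.1}$$

In particular, $\theta_{k'}$ is a function of $\theta_{k_*}$ on $l\cap A^\circ$. As $\xi(l\cap A^\circ)$ is convex, $\theta_{k'}=\alpha\theta_{k_*}+\beta$ there. Define

$$\langle\eta(l),\xi\rangle:=\alpha\theta_{k_*}+\beta-\theta_{k'}.$$

By (4.1), this has the required sign at $P$ whenever $\theta_{k_*}(P)$ belongs to the real interval $\theta_{k_*}(l\cap A^\circ)$.

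The planes $h_0$ and $\tau_{k_*}(P_0)$ are distinct and contain the inner point $P_0$. By (H1), $h_0\cap A^\circ$ has points on both sides of $\tau_{k_*}(P_0)$. So, for $l$ near $h_0$, the above interval contains a fixed neighborhood of $\theta_{k_*}(P_0)$, and (C1) holds on smaller balls. Finally, shrink $A$ until each of its points lies on a plane of $B$. By (2.1), the signs of the planes of $B^\circ$ then distinguish the points of $A^\circ$, so $\xi$ is injective. ∎

In a chart, let $C_l:=\xi(l\cap A^\circ)$ and $V_l:=\operatorname{span}C_l$. By (C2), $C_l$ is convex, and $V_l$ does not change when $A$ is replaced by a smaller ball meeting $l$. The chart is *reduced* if $V_l=\ker\eta(l)$ for all $l\in B^\circ$ meeting $A$.

**Proposition 4.2** *Every $(P,h)\in Z$ is covered by a reduced chart. If $(V,\xi,\eta)$ and $(V',\xi',\eta')$ are two such charts, there is a linear isomorphism $L:V\to V'$, unique up to a positive factor, with $L\xi\sim\xi'$ near $P$. It satisfies $\eta'(l)\circ L\sim\eta(l)$ for $l$ near $h$.*

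**Proof.** If a linear form takes both signs on a convex set $C$, the elements of $C$ where it vanishes span its kernel in $\operatorname{span}C$. We use this remark repeatedly.

Take a chart covering $(P,h)$, and planes $h',h''\in B^\circ$ as in Lemma 3.8(b). Let $l$ be any small vertical translate of $h''$. These translates cover a neighborhood of $P$ in $\mathcal P^\circ$. By Lemma 3.7(b),(c), on the trace in $A^\circ$ of each of $h,h',l$, the other two planes display all sign patterns. Consequently:

- $C_h$, $C_{h'}$ and $C_l$ have dimension at least two;
- the intersection of two of the spaces $V_h,V_{h'},V_l$ is spanned by the intersection of the corresponding convex sets, and has codimension one in each;
- $V_l=(V_l\cap V_h)+(V_l\cap V_{h'})$, and $C_h\cap C_{h'}\cap C_l\ne\emptyset$.

Hence $E(P):=V_h+V_{h'}$ is the span of $\xi(N^\circ)$ for every small ball $N$ around $P$, and both $V_h$ and $V_l$ are hyperplanes in it. For inner $P'\in l$ near $P$ we have $V_l\subsetneq E(P')\subset E(P)$, so $E(P')=E(P)$. Shrinking $A$ and replacing $V$ by $E(P)$ gives a reduced chart.

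Now restrict two reduced charts to common balls. Theorem 2.2, applied to $\xi'\circ\xi^{-1}$, gives isomorphisms $L_h,L_{h'},L_l$ on $V_h,V_{h'},V_l$. Two injective linear maps which send each element of a convex set to the same ray are positively proportional on its span. So we may normalize $L_h$ and $L_{h'}$ to agree on $V_h\cap V_{h'}$. They then define an isomorphism $L:V\to V'$.

The maps $L_l$ and $L$ are proportional on $V_l\cap V_h$ and on $V_l\cap V_{h'}$. The two factors coincide, because $C_h\cap C_{h'}\cap C_l\neq\emptyset$. So $L\xi\sim\xi'$ on each $l$, hence near $P$. The construction also shows uniqueness. The assertion about $\eta$ follows by comparing kernels and signs. ∎

**Proposition 4.3** *There are a vector space $V$ and maps $\bar\xi$ and $\bar\eta$, from $\mathcal P^\circ$ and $\mathcal H^\circ$ to the rays of $V$ and of its algebraic dual, which are given by a reduced chart near every pair of $Z$. Two such systems differ by a linear isomorphism, unique up to a positive factor. Both maps send each segment with inner ends homeomorphically onto the arc of rays between two linearly independent vectors.*

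**Proof.** Identify $X^\circ$ with the set of inner points of an inner plane. By Lemma 3.5, its intersections with balls are path connected. Fix one of its points $P_0$, and send $(P,\lambda)$ to the unique $R\in I(P_0,P)$ with $\rho(P_0,R)=\lambda\rho(P_0,P)$. This map is continuous by compactness, and it contracts $X^\circ$ within itself. The same applies to $U^\circ$. Thus $Z\cong X^\circ\times U^\circ\times\mathbb R$ is contractible and locally path connected.

Let $V$ be the space of one reduced chart. By Proposition 4.2, the germs of reduced charts with values in $V$, regarded as maps to rays, form a covering space of $Z$. It has a global section. The ray that the section assigns to $P$ at $(P,h)$ is locally constant in $h$, hence independent of $h$, and dually. This defines $\bar\xi$ and $\bar\eta$. Uniqueness follows from the connectedness of $Z$.

Let $[P,Q]$ have inner ends. It lies on an inner plane $h$. By (C2), its image is a locally injective path in the circle of rays of a two-dimensional subspace. Given $R\in\,]P,Q]$, take an inner plane $k$ through $P$, close to $h$, which misses $R$. By (C1),

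$$\bar\eta(k)\text{ vanishes on }\bar\xi(P)\text{ and not on }\bar\xi(R).\tag{4.2}$$

So the path covers less than half of the circle.

Now take a segment of inner planes and a common inner point $P$. Let $l_0,l_1$ be close planes of the segment, in a reduced chart covering $(P,l_0)$. For $l\in\,]l_0,l_1[$, the form $\eta(l)$ vanishes on $C_{l_0}\cap C_{l_1}$, which spans $\ker\eta(l_0)\cap\ker\eta(l_1)$. So it is a combination of $\eta(l_0)$ and $\eta(l_1)$, and the coefficients are positive by (C1).

Conversely, take a vertical line of inner points near $P$ on which $l_0\ne l_1$. Any positive combination vanishes at a point of this line strictly between the two planes. It therefore corresponds to the plane of the segment through that point. The image is again a locally injective path in a circle, and the dual of (4.2) concludes the proof. ∎

We now drop the assumption of the Fenchel property. Call a map $\varphi$ from a topological space to a vector space *ray-convex* if any $z_0,z_1$ are joined by a continuous path $(z_\lambda)_{\lambda\in[0,1]}$ with

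$$\varphi(z_\lambda)\sim(1-\lambda)\varphi(z_0)+\lambda\varphi(z_1).$$

Its range then generates a convex cone.

Let $X_0\subset X$ and $U_0\subset U$. A *linear representation* of $c$ on $X_0\times U_0$ consists of a dual pair $(V,W)$, a group $(T_t)_{t\in\mathbb R}$ of linear maps of $V$ whose adjoints $T_t^*$ preserve $W$, and maps $\xi:X_0\to V$, $\eta:U_0\to W$ such that:

**(R1)** $\langle\eta(u),T_t\xi(x)\rangle$ has the sign of $c(x,u)-t$ on a neighborhood of the graph of $c$ in $X_0\times U_0\times\mathbb R$;

**(R2)** the maps $x\mapsto T_{c(x,u)}\xi(x)$, for $u\in U_0$, and $u\mapsto T^*_{c(x,u)}\eta(u)$, for $x\in X_0$, are ray-convex.

**Proposition 4.4** *Suppose that $c$ has a linear representation on a product of dense subsets, or that it is a strictly supermodular coupling of two arcs. Then, even without (H1) and (H2), all intervals are connected and $c$ has the Fenchel property.*

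**Proof.** In the first case, let $x,y\in X_0$ and $u_0,u_1\in U_0$. Take the path $(u_\lambda)$ given by (R2), and put

$$h_\lambda:=c(\cdot,u_\lambda)-c(x,u_\lambda),\qquad w_\lambda:=T^*_{c(x,u_\lambda)}\eta(u_\lambda).$$

By (R1), $\langle w_\lambda,T_t\xi(y)\rangle$ has the sign of $h_\lambda(y)-t$ near the curve $t=h_\lambda(y)$. If $h_\lambda(y)=t$ for two values of $\lambda$, this pairing vanishes for all $\lambda$. The set $\{\lambda:h_\lambda(y)=t\}$ is then open and closed. So $\lambda\mapsto h_\lambda(y)$ is constant or strictly monotone. By density, the path $(h_\lambda)$ lies in $I(h_0,h_1)$. In the second case, a monotone path $(u_\lambda)$ has the same property by (3.1).

Call two planes *linked* if their interval contains a continuum joining them. Limits of linked pairs are linked, since Hausdorff limits of continua are continua. Hence any two planes with a common point are linked. As $X$ is connected, two planes with no common point are strictly ordered. Raising the lower one until it touches the other shows that they are linked too.

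Intervals being $I$-convex, they are therefore connected. The case of points is dual, and the second implication of Theorem 3.1 applies. ∎

**Theorem 4.1 (Converse of Fenchel's theorem)** *Let $X,U$ be compact Hausdorff spaces with at least two points each, and let $c$ be continuous and satisfy (H1) and (H2). The following assertions are equivalent:*

(i) *$(\mathrm{RP})_{g,\psi}$ and $(\mathrm{ODP})_{g,\psi}$ have the same value for all $c$-concave $g$ and all $c$-convex $\psi$,*

(ii) *either $X$ and $U$ are arcs and $c$ is strictly supermodular for suitable orientations, or $c$ has a linear representation on $X^\circ\times U^\circ$.*

*The representation can be chosen so that the map $(x,t)\mapsto T_t\xi(x)$ is $\sigma(V,W)$-continuous and its range spans $V$.*

**Proof.** [(ii) ⟹ (i)] is Proposition 4.4.

[(i) ⟹ (ii)] By Lemma 3.8, we may assume that Proposition 4.3 applies. Let $W$ be the span of the rays $\bar\eta(l)$. Every inner plane crosses another one, crossing is an open condition, and $\mathcal H^\circ$ is connected. So any two inner planes are joined by a finite *chain* of inner planes in which consecutive ones cross. The same is true of points.

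If a subspace contains the image under $\bar\eta$ of a neighborhood of $l$, then by Proposition 4.3 it contains the image of all inner planes crossing $l$. Following chains, we see that the forms of any single chart span $W$. By (C1), $\bar\xi$ has local $\sigma(V,W)$-continuous representatives. A partition of unity gives a global one, $\zeta:\mathcal P^\circ\to V$.

Write $P+t$ and $h+t$ for vertical translates. Translation preserves $s$ and takes reduced charts to reduced charts. The uniqueness in Proposition 4.3 therefore gives automorphisms $T_t$ of $V$ and numbers $\mu(t,P)>0$ with

$$T_t\zeta(P)=\mu(t,P)\,\zeta(P+t),\qquad\bar\eta(h+t)=\bar\eta(h)\circ T_t^{-1}.$$

In particular, $T_t^*W=W$. Fix an inner point $P_0$ and normalize $T_t$ by $\mu(t,P_0)=1$.

We show that $\mu$ is continuous. For crossing inner points $P,Q$, let $R$ be the midpoint of $[P,Q]$ for $\rho$. It depends continuously on $P,Q$ and commutes with translations. Write $\zeta(R)\sim\zeta(P)+\kappa(P,Q)\zeta(Q)$. By (4.2) and Cramer's rule, $\kappa$ is continuous, and it is positive. Applying $T_t$ gives

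$$\frac{\mu(t,Q)}{\mu(t,P)}=\frac{\kappa(P+t,Q+t)}{\kappa(P,Q)}.$$

The continuity of $\mu$ follows along chains starting at $P_0$.

By uniqueness, $T_tT_{t'}=\mu(t,P_0+t')\,T_{t+t'}$. The logarithm of this factor is a continuous cocycle. By Theorem 2.3, multiplying $T_t$ by a continuous positive function of $t$ makes $(T_t)$ a group.

Put $\xi(x):=\zeta(x,0)$, and let $\eta(u)$ represent the ray $\bar\eta(c(\cdot,u))$. Then (R1) is (C1). The vector $T_{c(x,u)}\xi(x)$ represents the point $(x,c(x,u))$ of the plane $c(\cdot,u)$, and $T^*_{c(x,u)}\eta(u)$ represents the plane with slope $u$ through $(x,0)$. So (R2) follows from the last assertion of Proposition 4.3. Factoring out the invariant subspace $W^\perp$ makes $(V,W)$ a separated dual pair. ∎

**Corollary 4.1** *Under the hypotheses of Theorem 4.1, assume that (i) holds, and that $X$ has finite covering dimension $n$ and is not an arc. Then the representation can be chosen with $\dim V\le n+2$ and $T_t=e^{tM}$ for a matrix $M$.*

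**Proof.** The images of the inner points of an inner plane span a hyperplane of $V$. Take $d+1$ of them with independent images. Joining them successively by segments gives a compact set of inner points. By Proposition 4.3 and (4.2), $\bar\xi$ maps it continuously and bijectively onto the rays of a simplicial cone. So $X$ contains a $d$-simplex, and $d\le n$. Finally, a continuous matrix group is exponential. ∎

## 5 Back to classical conjugate duality

**Example 5.1** Let $X,U$ be compact convex sets in a dual pair $(E,E')$, on which $c(x,u)=\langle u,x\rangle$ is jointly continuous. A linear representation is given on $V=\mathbb R^2\times E$ by

$$T_t(\alpha,\beta,v)=(\alpha,\beta+t\alpha,v),\qquad\xi(x)=(1,0,x),\qquad\langle\eta(u),(\alpha,\beta,v)\rangle=\langle u,v\rangle-\beta.$$

Proposition 4.4 then returns Fenchel's theorem on these sets.

The next example shows that general groups and infinite dimension do occur in Theorem 4.1.

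**Example 5.2** Let $X=U=[0,1]^{\mathbb N}$. Fix dates $\lambda_j\in\,]0,1]$ and summable weights $\kappa_j>0$, and define $c(x,u)$ as the unique root $t$ of

$$e^{-t}+\sum_j\kappa_jx_ju_je^{-\lambda_jt}=1.\tag{5.1}$$

This is the yield of a bond bought at par, repaid at time $1$, and paying the coupon $\kappa_jx_ju_j$ at time $\lambda_j$. Take $V=W=\mathbb R^2\times\ell^\infty$ with

$$\langle w,v\rangle=-w_*v_*+w_0v_0+\sum_j\kappa_jw_jv_j,\qquad T_t=T_t^*=\operatorname{diag}(1,e^{-t},e^{-\lambda_1t},\dots),$$

and $\xi(x)=(1,1,x)$, $\eta(u)=(1,1,u)$. Then (R1) holds on all of $X\times U\times\mathbb R$. The positive multiples of the vectors $T_t\xi(x)$ form the convex cone

$$\{v:\ v_*>0,\ v_0>0,\ 0\le v_j\le v_*^{1-\lambda_j}v_0^{\lambda_j}\ \ \forall j\ge1\},$$

and $x_j=v_j/(v_*^{1-\lambda_j}v_0^{\lambda_j})$ is continuous along its segments. Intersecting the cone with $\ker\eta(u)$ gives the first half of (R2), and the second follows by symmetry. Hence $c$ has the Fenchel property.

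This coupling satisfies our standing assumptions. Condition (H1) follows from the strict monotonicity in the proof of Proposition 4.4. For (H2), implicit differentiation gives

$$q_j:=\frac{\partial c}{\partial x_j}=\frac{\kappa_ju_je^{-\lambda_jc}}{\Delta},\qquad e^{-c}=\Delta\Big(1-\sum_j\lambda_jx_jq_j\Big),$$

where $\Delta>0$, and (5.1) becomes $e^{-c}+\Delta\sum_jx_jq_j=1$. So $x$ and $q$ determine $\Delta$, $c$ and $u$. No difference has a critical point, and every element of $]0,1[^{\mathbb N}$ is inner.

The perturbational scheme of [12] conjugates functions of a decision and a parameter, so it uses a sum of two couplings. It is thus natural to consider

$$(c\oplus c)\big((x,x'),(u,u')\big):=c(x,u)+c(x',u').$$

Requiring duality for this sum leaves only the classical theory, even among couplings of arcs.

**Theorem 5.1 (Characterization of the classical coupling)** *Under the hypotheses of Theorem 4.1, the following assertions are equivalent:*

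(i) *$c\oplus c$ has the Fenchel property,*

(ii) *$X$ and $U$ can be identified with compact convex subsets of Banach spaces so that $c(x,u)=c_0(x,u)+\alpha(x)+\beta(u)$, with $c_0$ biaffine and $\alpha,\beta$ continuous.*

**Proof.** [(ii) ⟹ (i)] The planes and the points of $c\oplus c$ form convex sets of functions. So their intervals are connected, and Theorem 3.1 applies.

[(i) ⟹ (ii)] The coupling $c\oplus c$ inherits (H1) and (H2). For $x\ne x'$, the points $((x,x'),0)$ and $((x',x),0)$ cross, since $c(x,\cdot)-c(x',\cdot)$ is not constant. By Lemma 3.4, their interval is an arc. Exchanging the two factors maps this arc onto itself, so it has a fixed point $((y,y),t)$. The two ends agree on the diagonal of $U\times U$, whence

$$2c(y,u)-t=c(x,u)+c(x',u),\quad\forall u\in U.\tag{5.2}$$

Fix $(x_0,u_0)$ and put

$$c_0(x,u):=c(x,u)-c(x,u_0)-c(x_0,u)+c(x_0,u_0).$$

By (2.1), the map $x\mapsto c_0(x,\cdot)$ embeds $X$ in $C(U)$. Its image is compact and, by (5.2), closed under midpoints, so it is convex. Dually, $u\mapsto c_0(\cdot,u)$ embeds $U$ onto a compact convex subset of $C(X)$. With these identifications, $c_0$ is affine in each variable. ∎

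**Remark 5.1** Some nondegeneracy is unavoidable in Theorem 4.1. Let $X$ be any compact metric space, let $U$ be the set of $1$-Lipschitz functions vanishing at a base point, and put $c(x,u)=u(x)$. Every $c$-convex function is then a plane, so the sandwich property is trivial. Nor can (H1) alone be removed. For $X=[0,1]$, $U=[0,1]\cup[2,3]$ and $c(x,u)=xu$, condition (H2) holds although $U$ is disconnected. The Fenchel property holds as well, because the ordinary conjugates in (1.1) are affine on $[1,2]$.
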